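# From Densest k-Subgraphs to Arbitrary Patterns: Hardness and Approximation in Parameterized Metric Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $\beta\ge\frac12$. A complete graph with nonnegative weights $w$ is $\Delta_\beta$-metric if $w(u,v)\le\beta(w(u,x)+w(x,v))$ for all distinct $u,v,x$. Chang, Chen, Hung, Kao and Klasing showed that a heaviest $k$-clique in such a graph can be approximated to within $\frac1{2\beta}$ in $O(n^2+k^2\log k)$ time. We extend their theorem, up to a factor $1-\epsilon$, from cliques to all nonnegatively weighted patterns on $k$ vertices, that is, to maximum quadratic assignment. For every fixed $\epsilon>0$, a randomized algorithm achieves expected ratio $\frac{1-\epsilon}{2\beta}$ in the same $O(n^2+k^2\log k)$ time, and a deterministic algorithm achieves this ratio in polynomial time. For regular patterns we obtain $\frac1{2\beta}$ itself in polynomial time. In metric graphs, this raises the ratio $\frac{e-1}{2e}\approx0.316$ of Nagarajan and Sviridenko to $\frac12-\epsilon$. For every rational $\beta>\frac12$, no polynomial-time algorithm achieves a constant ratio above $\frac1{2\beta}$ on all patterns unless $\mathrm{NP}\subseteq\mathrm{BPP}$.**

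## I. INTRODUCTION

In facility dispersion and in the search for cohesive groups, one selects $k$ objects and scores the selection by the sum of its pairwise weights. This score treats all pairs alike. Often, however, some pairs of facilities must be kept far apart while others hardly interact. The importance of the pairs is then described by a weighted *pattern*, which has to be placed in the graph.

We study this task in $\Delta_\beta$-*metric graphs*, where $\beta\ge\frac12$. These are the complete graphs $G=(V,E,w)$ with $w\ge0$ that satisfy the $\beta$-triangle inequality $w(u,v)\le\beta(w(u,x)+w(x,v))$ for all distinct $u,v,x$. The uniform problem and its version with a pattern are as follows.

> $\Delta_\beta$-WEIGHTED DENSEST $k$-SUBGRAPH ($\Delta_\beta$-WD$k$S)
> **Input:** A $\Delta_\beta$-metric graph $G$ and an integer $2\le k\le|V|$.
> **Output:** A set of $k$ vertices that induces the largest total weight.

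> $\Delta_\beta$-MAXIMUM QUADRATIC ASSIGNMENT ($\Delta_\beta$-QAP)
> **Input:** $G$ and $k$ as above, and a pattern $f$ that gives a weight $f(i,j)\ge0$ to each unordered pair in $[k]=\{1,\dots,k\}$.
> **Output:** An injection $\pi:[k]\to V$ that maximizes $w(\pi)=\sum_{i<j}f(i,j)\,w(\pi(i),\pi(j))$.

The first problem is the case $f\equiv1$ of the second. Other patterns give the maximum traveling salesman problem and maximum clustering with prescribed cluster sizes.

**Known results.** For $\Delta_1$-WD$k$S, Ravi *et al.* [20] obtained the ratio $\frac14$ and Hassin *et al.* [14] obtained $\frac12$. Birnbaum and Goldman [5] gave refinements of order $1/k$. The main theorem of Chang *et al.* [8] is that the greedy matching algorithm of [14] has ratio $\frac1{2\beta}$ for every $\beta\ge\frac12$ and runs in $O(n^2+k^2\log k)$ time. This ratio also appears in [22] and, for $\beta\ge1$, in [1].

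The constant $\frac1{2\beta}$ is unlikely to be improvable. Assume that 3SAT on $N$ variables has no $O(2^{N^{1-\gamma}})$-time algorithm for any $\gamma>0$. Then Manurangsi's hardness theorem [16], applied with weights $1$ and $2\beta$, excludes every larger constant in polynomial time (see also [12]). For $\beta=1$ there is a quasi-polynomial time approximation scheme [2].

The guarantees for general patterns have been weaker. For $\Delta_1$-QAP, Arkin *et al.* [3] obtained $\frac14$. Nagarajan and Sviridenko [19] improved this to $\frac{e-1}{2e}$, which is the best earlier ratio that we know of. Makarychev *et al.* [15] proved strong hardness results for the problem without any triangle inequality.

The theory of *stability of approximation* [7] asks how the achievable ratio depends on a parameter such as $\beta$. We show that the threshold $\frac1{2\beta}$ is not special to cliques: it is also the threshold when the pattern is arbitrary and part of the input. The improvement over [8] is thus in the scope of the theorem. We do not claim a larger constant for cliques.

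In Section II, we show that no constant above $\frac1{2\beta}$ is achievable for $\Delta_\beta$-QAP unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In Section III, we reduce an arbitrary pattern to a pattern that is a weighted matching, losing only the factor $\frac1{2\beta}$. In Section IV, we give a near-linear time approximation scheme for matching patterns and deduce the main result, Theorem 4. We also remove the factor $1-\epsilon$ for regular patterns. Section V lists open questions.

We use the following notation. Let $n=|V|$ and $\theta=\frac1{2\beta}\le1$, and let $OPT$ be the optimal value. Let $F=\sum_{i<j}f(i,j)$, which we assume to be positive. For $S\subseteq V$, $w(S)$ is the total weight induced by $S$, and $w(u,S)=\sum_{v\in S\setminus\{u\}}w(u,v)$. The *greedy matching* of a graph repeatedly takes a heaviest edge disjoint from those already taken. We identify a matching with its incidence vector. For a vector $x$ on the edges and $s\ge0$, we put $x[s]=\sum_{e:\,w(e)>s}x_e$. Arithmetic operations and random draws have unit cost.

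## II. HARDNESS OF APPROXIMATION

This section identifies the ratio to aim for. The proof combines the weights $\{1,2\beta\}$ used in [8] with the random blow-up of Label Cover due to Makarychev *et al.* [15].

**Theorem 1.** *Let $\beta>\frac12$ be rational and let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm approximates $\Delta_\beta$-QAP to within $\frac1{2\beta}+\epsilon$, even in expectation.*

*Proof.* We may assume $\epsilon<1$. Fix a rational $0<\delta\le\epsilon/16$. By [4], [21], there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. We are given a simple graph $\Gamma$ on a vertex set $U$, with a constraint on the two labels of each edge. We must distinguish the case where some labeling $U\to\Sigma$ satisfies all edges from the case where every labeling satisfies at most a $\delta$ fraction.

Let $X$ consist of $|U|^2$ copies of each vertex of $U$, and let $k=|X|=|U|^3$. A pair in $X$ is a *candidate* if it is a copy of an edge of $\Gamma$, and it inherits the constraint of that edge. There are $Q\ge|U|^4$ candidates. Form a set $H$ by keeping each candidate independently with probability $\delta$, and let $f$ be the indicator of $H$.

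Let $V=X\times\Sigma$. The edge between $(x,a)$ and $(y,b)$ has weight $2\beta$ if $xy\in H$ and the labels $a,b$ satisfy its constraint. All other edges have weight $1$. This graph is $\Delta_\beta$-metric. If $\Gamma$ is satisfiable, then $OPT=2\beta|H|$.

Suppose that every labeling satisfies at most a $\delta$ fraction of $\Gamma$. Fix an injection $\pi(x)=(\psi(x),a(x))$ before $H$ is drawn. Let $Y$ count the pairs of $H$ that $\pi$ maps to edges of weight $2\beta$. There are three cases for a candidate $xy$.

Case 1: $\psi$ fixes $x$ and $y$. The labeling $a$ satisfies at most $\delta Q$ candidates, as one sees by choosing a random copy of each vertex of $U$. These candidates contribute at most $\delta^2Q$ to $\mathbb E[Y]$.

Case 2: $\psi$ exchanges $x$ and $y$. There are at most $k/2$ such candidates.

Case 3: $\{\psi(x),\psi(y)\}\ne\{x,y\}$. The candidate is counted only if two distinct pairs both lie in $H$. This has probability at most $\delta^2$.

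Hence $\mathbb E[Y]\le2\delta^2Q+k/2\le3\delta^2Q$ for large $|U|$. Each point has at most $|\Sigma|$ preimages under $\psi$, so changing one of the $Q$ random choices changes $Y$ by at most $1+|\Sigma|^2$. The bounded differences inequality [18] gives
$$\Pr[Y>4\delta^2Q]\le\exp\Big(-\frac{2\delta^4Q}{(1+|\Sigma|^2)^2}\Big)=e^{-\Omega(|U|^4)}.$$
There are only $e^{O(|U|^3\log|U|)}$ injections. So with probability $1-o(1)$, we have $Y\le4\delta^2Q$ for all of them, and also $|H|\ge\delta Q/2$. In that event,
$$OPT\le(\theta+8\delta)\cdot2\beta|H|\le(\theta+\epsilon/2)\cdot2\beta|H|.$$
In the satisfiable case, an algorithm with expected ratio $\theta+\epsilon$ exceeds this bound with probability at least $\epsilon/2$. A constant number of repetitions therefore distinguishes the two cases. □

## III. USING PRIORITY MATCHING ALGORITHMS FOR $\Delta_\beta$-QAP

When the pattern is a weighted matching, we obtain the following problem. It requires no triangle inequality.

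> PRIORITY MATCHING
> **Input:** A graph with nonnegative edge weights, and priorities $c_1\ge\dots\ge c_m>0$.
> **Output:** A matching $M$ that maximizes $\mathrm{val}(M)=\sum_{p=1}^mc_pw_p$. Here $w_p$ is the $p$-th largest weight in $M$, or $0$ if $|M|<p$.

The robust matchings of Hassin and Rubinstein [13] give the ratio $1/\sqrt2$ for this problem, and those of Matuschke *et al.* [17] give $1/\ln4$. In [13] they are applied to patterns that are disjoint unions of cliques.

Algorithm 1 reduces every pattern to PRIORITY MATCHING. The idea of placing pairs of pattern vertices on matching edges, and averaging over the two orientations, comes from [3], [19]. The new step is the choice of the pairs and their priorities, which makes the matching pattern an unbiased estimate of $f$.

**Algorithm 1** Approximation algorithm for $\Delta_\beta$-QAP, using an algorithm $\mathcal A$ for PRIORITY MATCHING

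1. Let $I:=[k]$ and $m:=0$.
2. While $I$ contains a pair of positive $f$-weight:
   - let $m:=m+1$, and choose a pair $a_m\subseteq I$ with probability proportional to $f(a_m)$;
   - let $c_m$ be the total $f$-weight of the pairs in $I$ that meet $a_m$, including $a_m$ itself;
   - let $I:=I\setminus a_m$.
3. Run $\mathcal A$ on $G$ with the priorities $c_1,\dots,c_m$ in sorted order. Keep the $m$ heaviest edges of its output, adding arbitrary disjoint edges if there are fewer. Name them $e_1,\dots,e_m$ so that larger priorities $c_p$ receive heavier edges $e_p$.
4. Map $I$ injectively to vertices not covered by $e_1,\dots,e_m$.
5. For $p=m,\dots,1$, map $a_p$ onto the ends of $e_p$. Of the two ways, take one that contributes more together with the pattern vertices already placed.
6. Return the resulting injection $\pi$.

**Lemma 1.** *However the pairs in Step 2 are chosen,*
$$w(\pi)\ \ge\ \sum_{p=1}^m\big(\theta c_p+(1-\theta)f(a_p)\big)\,w(e_p)\ \ge\ \theta\sum_{p=1}^mc_p\,w(e_p).$$

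*Proof.* Let $a_p=\{i,j\}$ and $e_p=uv$. The set $I_p$ of pattern vertices placed before $a_p$ is exactly the set $I$ just after the removal of $a_p$. Thus
$$c_p=f(a_p)+\sum_{l\in I_p}\big(f(i,l)+f(j,l)\big).$$
Averaged over the two orientations, placing $a_p$ contributes
$$
\begin{aligned}
&f(a_p)\,w(u,v)+\sum_{l\in I_p}\big(f(i,l)+f(j,l)\big)\frac{w(u,\pi(l))+w(v,\pi(l))}2\\
&\qquad\ge f(a_p)\,w(u,v)+\big(c_p-f(a_p)\big)\,\theta\,w(u,v)\qquad\text{(by the $\beta$-triangle inequality).}
\end{aligned}
$$
The chosen orientation contributes at least this much. Summing over $p$ proves the lemma. □

**Theorem 2.** *Let $\mathcal A$ be an $\alpha$-approximation algorithm for* PRIORITY MATCHING*, and let $\beta\ge\frac12$.*

*(a) Algorithm 1 has expected ratio $\frac{\alpha}{2\beta}$. It uses one call to $\mathcal A$ and $O(k^2)$ additional time.*

*(b) For every $\epsilon\in(0,1)$, a deterministic algorithm has ratio $\frac{(1-\epsilon)\alpha}{2\beta}$. It uses $\lceil k^4/\epsilon^2\rceil$ calls to $\mathcal A$ and $O(k^2)$ additional time per call.*

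*Proof.* All vectors in this proof are indexed by the pairs of positive $f$-weight. Let $\pi^*$ be optimal and put $\ell(i,j)=w(\pi^*(i),\pi^*(j))$, so that $\langle f,\ell\rangle=OPT$. Describe a run of Step 2 by the vector $c$ that has $c(a_p)=c_p$ and is zero elsewhere. The images of $a_1,\dots,a_m$ under $\pi^*$ form a matching of value at least $\langle c,\ell\rangle$. By Lemma 1,
$$w(\pi)\ge\alpha\theta\,\langle c,\ell\rangle.\tag{1}$$

(a) We show that $\mathbb E[c]=f$. Fix a pair $a$ of positive weight, and condition on the state at the start of a round in which $a\subseteq I$. Let $W$ be the total weight of the pairs in $I$, and let $d$ be the total weight of those that meet $a$.

In this round, $a$ is chosen with probability $f(a)/W$, and it then receives priority $d$. On the other hand, $a$ ceases to be a subset of $I$ with probability $d/W$. So the expected priority given to $a$ in this round equals $f(a)$ times the probability that $a$ ceases to be a subset of $I$ in this round. The latter event occurs in exactly one round of every run. Summing over the rounds gives $\mathbb E[c(a)]=f(a)$. By (1), $\mathbb E[w(\pi)]\ge\alpha\theta\cdot OPT$.

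To implement Step 2, maintain the weighted degrees within $I$. Draw $i\in I$ proportionally to its degree, and then draw $j\in I$ proportionally to $f(i,j)$. Each round of Steps 2 and 5 takes $O(k)$ time.

(b) We use an approachability argument in the style of Blackwell [6]. Run Algorithm 1 $R=\lceil k^4/\epsilon^2\rceil$ times and return the best result. Let $c^t$ be the vector of run $t$, and put $D_0=0$ and $D_t=D_{t-1}+f-c^t$. In run $t$, replace each random choice by a positive-weight pair in $I$ whose entry in $D_{t-1}$ is largest.

Every pair is counted in exactly one priority $c_p$, and its entry in $D_{t-1}$ is at most that of $a_p$. Hence $\langle f-c^t,D_{t-1}\rangle\le0$. Both $f$ and $c^t$ are nonnegative with coordinate sum $F$, so
$$\|D_t\|_2^2\le\|D_{t-1}\|_2^2+\|f-c^t\|_2^2\le\|D_{t-1}\|_2^2+2F^2.$$
Thus $\|D_R\|_2\le F\sqrt{2R}$.

Let $S$ be the image of $\pi^*$. A random bijection onto $S$ has expected value $F\,w(S)/\binom k2$, so $F\|\ell\|_2\le F\,w(S)\le\binom k2\,OPT$. It follows that
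$$
\begin{aligned}
\frac1R\sum_{t=1}^R\langle c^t,\ell\rangle&=OPT-\frac{\langle D_R,\ell\rangle}R\\
&\ge\Big(1-\binom k2\sqrt{2/R}\Big)OPT&&\text{(by Cauchy–Schwarz)}\\
&\ge(1-\epsilon)\,OPT.
\end{aligned}
$$
Applying (1) to a run with the largest $\langle c^t,\ell\rangle$ proves (b). □

**Remark 1.** *For $f\equiv1$, the priorities are always $c_p=2(k-2p)+1$. The induction in [8], [14] shows that the greedy matching then has value at least $OPT$. With this matching in Step 3, Lemma 1 gives the ratio of [8].*

## IV. A $\frac{1-\epsilon}{2\beta}$-APPROXIMATION ALGORITHM FOR ALL $\beta\ge\frac12$

We now give an approximation scheme for PRIORITY MATCHING. It finds a constant number of heavy edges exactly. It obtains the other edges by Frank–Wolfe steps [11] on a smoothed objective, and rounds these steps by merging matchings. We use one external algorithm.

**Lemma 2** ([10]). *In a graph with $\mu$ edges and nonnegative weights, a matching with at least $1-\eta$ times the maximum weight can be found deterministically in $O(\mu\,\eta^{-1}\log\eta^{-1})$ time.*

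The next lemma is a standard exchange argument. For a weighted graph $G$ and an integer $P\ge1$, take the first $2P$ edges of the greedy matching. At each of their endpoints, add the $2P$ heaviest incident edges. In both places, take all such edges if there are fewer. The resulting subgraph $G_P$ has at most $10P^2$ edges.

**Lemma 3.** *For every list of at most $P$ priorities, $G_P$ contains an optimal priority matching of $G$.*

*Proof.* Among the optimal matchings with at most $P$ edges, take one with the fewest edges outside $G_P$. Suppose that $e$ is such an edge. The other edges of the matching cover at most $2P-2$ vertices.

If $e$ contains an endpoint $z$ of a selected greedy edge, then $G_P$ has $2P$ edges at $z$ that are at least as heavy as $e$. Otherwise, there are $2P$ selected greedy edges, and all of them are at least as heavy as $e$. In either case, one of these $2P$ edges avoids the covered vertices and can replace $e$. This is a contradiction. □

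The following lemma rounds a mixture of two matchings at all weight thresholds simultaneously. Cutting alternating paths into short pieces is a known device for matchings with a constant number of budgets [9]. Here the number of thresholds is unbounded, and we exploit that they are nested. Let $\nu_s$ be the largest size of a matching whose edges are all heavier than $s$.

**Lemma 4.** *For every fixed $\delta>0$ there is a constant $K(\delta)\ge1$ with the following property. Given matchings $A,B$ in a graph with $\mu$ edges and $\gamma\in[0,1]$, one can find in $O(\mu\log\mu)$ time a matching $N$ such that*
$$N[s]\ge(1-\gamma)A[s]+\gamma B[s]-\delta\nu_s-K(\delta)\qquad\text{for all }s\ge0.$$

*Proof.* Let $L=\lceil5/\delta\rceil$. Along each alternating path or cycle of $A\triangle B$, divide the $B$-edges into groups of $L$ consecutive ones, leaving fewer than $L$ over. Delete a lightest edge of each group, and call the rest of $B$ the matching $B'$. If a deleted edge is heavier than $s$, then so is its whole group. Hence $B'[s]\ge B[s]-\nu_s/L$.

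Call the components of $A\triangle B'$ *pieces*. A piece has at most $3(L-1)$ edges of $B'$, and so at most $6L$ edges. To *switch* a piece is to replace its $A$-edges by its $B'$-edges. Switching any set of pieces in $A$ gives a matching.

Number the edges of $A\triangle B'$ as $1,2,\dots$ by nonincreasing weight, and put edge $i$ into class $\lfloor L\log_2i\rfloor$. For each piece, let $d_j$ be its number of $B'$-edges of class $j$ minus its number of $A$-edges of class $j$. Sort the pieces lexicographically by $(d_0,d_1,\dots)$. Each such vector has at most $6L$ nonzero entries, so sorting takes $O(\mu\log\mu)$ time.

Obtain $N$ by switching the $t$-th piece exactly when $\lfloor\gamma t\rfloor>\lfloor\gamma(t-1)\rfloor$. Among any $y$ consecutive pieces, the number switched differs from $\gamma y$ by less than $1$.

Fix $s$. The edges of $A\triangle B'$ heavier than $s$ are those numbered $1,\dots,q$, for some $q\le2\nu_s$. We have
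$$N[s]-(1-\gamma)A[s]-\gamma B'[s]=\sum_{i=1}^q\sigma_i(\chi_i-\gamma).\tag{2}$$
Here $\sigma_i=1$ for a $B'$-edge, $\sigma_i=-1$ for an $A$-edge, and $\chi_i$ indicates whether the piece of edge $i$ is switched. If $q=0$, the sum vanishes. Otherwise let $j$ be the class of edge $q$.

At most $q(1-2^{-1/L})+1\le q/L+1$ terms of (2) belong to class $j$. Each has absolute value at most $1$.

The remaining terms comprise all edges of the classes below $j$. Group the pieces by their prefix $(d_0,\dots,d_{j-1})$. A prefix is a sum of $6L$ vectors, each zero or a signed unit vector, so there are at most $(2j+1)^{6L}$ groups. The pieces of a group are consecutive and share the value $d_0+\dots+d_{j-1}\in[-6L,6L]$. Each group therefore contributes at most $6L$ in absolute value. The total is at most
$$6L\,(2L\log_2q+1)^{6L}\le q/L+K',$$
where $K'\ge0$ depends only on $L$.

Including the deleted edges, the loss is at most $\nu_s/L+2q/L+K'+1\le\delta\nu_s+K'+1$. We take $K(\delta)=K'+1$. □

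We next fix the parameters. For $\epsilon\in(0,1)$, let
$$h=\lceil7/\epsilon\rceil,\qquad\lambda=1-\frac1h,\qquad r=h+1,\qquad\gamma=\frac1{2h^2r}.$$
Let $J$ be the least integer with $(1-\gamma)^J\le1/h$. Put $\delta=1/(4h^2J)$ and $P_0=\lceil hJK(\delta)\rceil$. These numbers depend only on $\epsilon$. With $c_{m+1}=0$, define for $u>0$
$$b(u)=\sum_{q=1}^m(c_q-c_{q+1})\min\{1,(q/u)^r\}.$$
The function $b$ is a smoothed priority sequence: $b(u)$ is nonincreasing, while $u^rb(u)$ is nondecreasing.

**Algorithm 2** Approximation scheme for PRIORITY MATCHING

1. If $m\le3^hP_0$, return an optimal matching, found by exhaustive search in $G_m$.
2. For each $P\in\{P_0,3P_0,\dots,3^{h-1}P_0\}$:
   - By exhaustive search in $G_P$, find a matching $T$ with at most $P$ edges that is optimal for $c_1,\dots,c_P$. Let $G'$ be $G$ without the vertices of $T$.
   - Let $x_0=N_0$ be the greedy matching of $G'$.
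   - For $j=0,\dots,J-1$:
     - give each edge $e$ of $G'$ the auxiliary weight $\varphi_j(e)=\int_0^{w(e)}b(P+x_j[s])\,ds$;
     - by Lemma 2, find a matching $M_j$ of $G'$ with at least $\lambda$ times the maximum $\varphi_j$-weight;
     - let $x_{j+1}:=(1-\gamma)x_j+\gamma M_j$;
     - obtain $N_{j+1}$ by Lemma 4 in $(G',w)$, with $A=N_j$ and $B=M_j$.
   - Record $T\cup N_J$.
3. Return a recorded matching of largest value.

**Theorem 3.** *For every fixed $\epsilon\in(0,1)$, Algorithm 2 is a deterministic $(1-\epsilon)$-approximation algorithm for* PRIORITY MATCHING*. On a graph with $\mu$ edges it runs in $O(m+\mu\log\mu)$ time.*

*Proof.* By Lemma 3, both exhaustive searches give matchings that are optimal in $G$. So assume that $m>3^hP_0$. Let $M^*$ be an optimal matching with at most $m$ edges. Let its weights be $w_1^*\ge w_2^*\ge\cdots$, padded with zeros. The $h$ intervals $(P,3P]$ are disjoint, so one of the tested values of $P$ satisfies
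$$\sum_{P<p\le3P}c_pw_p^*\le\mathrm{val}(M^*)/h.$$
We analyze this iteration. From now on, $\nu_s$ refers to $G'$.

*The heavy edges.* Remove from $M^*$ its $P$ heaviest edges, and then the at most $2P$ remaining edges that meet $T$. This leaves a matching $N^*$ of $G'$ whose $i$-th largest weight is at least $w^*_{3P+i}$. Give the first $P$ priorities to $T$ and the subsequent ones to $N^*$. The sorted assignment of priorities is at least as good, so
$$\mathrm{val}(T\cup N^*)\ge\sum_{p\le P}c_pw_p^*+\sum_{3P<p\le m}c_pw_p^*\ge\lambda\,\mathrm{val}(M^*).\tag{3}$$
We also have
$$T[s]=P\quad\text{whenever }\nu_s>0.\tag{4}$$
Otherwise, adding to $T$ an edge of $G'$ heavier than $s$, and keeping at most the $P$ heaviest edges, would improve $T$.

*Smoothing.* Let $C(u)=\sum_q(c_q-c_{q+1})\min\{u,q\}$. Then $\mathrm{val}(M)=\int_0^\infty C(M[s])\,ds$ for every matching $M$. The function $\widetilde C(u)=\int_0^ub(v)\,dv$ is concave and nondecreasing, with $\widetilde C(0)=0$. Since $\int_q^\infty(q/v)^r\,dv=q/h$, we have $C\le\widetilde C\le(1+1/h)\,C$.

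For a nonnegative vector $x$ on the edges of $G'$, put
$$\Phi(x)=\int_0^\infty\widetilde C\big(T[s]+x[s]\big)\,ds.$$
Every matching $N$ of $G'$ then satisfies
$$\lambda\,\Phi(N)\le\mathrm{val}(T\cup N)\le\Phi(N).\tag{5}$$

*The fractional steps.* Extend $\varphi_j$ linearly, so that $\varphi_j(y)=\int_0^\infty b(P+x_j[s])\,y[s]\,ds$. By (4) and the concavity of $\widetilde C$,
$$\Phi(N^*)\le\Phi(x_j)+\varphi_j(N^*)-\varphi_j(x_j)\qquad\text{and}\qquad\varphi_j(x_j)\le\Phi(x_j).\tag{6}$$

The greedy edges heavier than $s$ form a maximal matching among the edges of $G'$ heavier than $s$. Hence $x_0[s]\ge\nu_s/2$. Since $x_j\ge(1-\gamma)^jx_0$, the choice of $J$ gives
$$\nu_s\le2h\,x_j[s]\quad(j<J),\qquad\nu_s\le4h\,x_J[s].\tag{7}$$

Fix $j<J$ and $s$ with $\nu_s>0$, and put $u=P+x_j[s]$. By (7), $P+x_{j+1}[s]$ lies in the interval $[(1-\gamma)u,(1+2h\gamma)u]$. Both $(1-\gamma)^r$ and $(1+2h\gamma)^{-r}$ are at least $1-2h\gamma r=\lambda$. By its two monotonicity properties, $b$ stays between $\lambda b(u)$ and $b(u)/\lambda$ on this interval. Applying the mean value theorem for each such $s$ and integrating, we obtain
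$$
\begin{aligned}
\Phi(x_{j+1})-\Phi(x_j)&\ge\gamma\big(\lambda\,\varphi_j(M_j)-\lambda^{-1}\varphi_j(x_j)\big)\\
&\ge\gamma\big(\lambda^2\varphi_j(N^*)-\lambda^{-1}\varphi_j(x_j)\big)&&\text{(by the choice of $M_j$)}\\
&\ge\gamma\big(\lambda^2\Phi(N^*)-\lambda^2\Phi(x_j)-(\lambda^{-1}-\lambda^2)\varphi_j(x_j)\big)&&\text{(by (6))}\\
&\ge\frac\gamma\lambda\big(\lambda^3\Phi(N^*)-\Phi(x_j)\big)&&\text{(by (6)).}
\end{aligned}
$$
With $Z=\lambda^3\Phi(N^*)$, this says that $Z-\Phi(x_{j+1})\le(1-\gamma/\lambda)(Z-\Phi(x_j))$. As $0\le1-\gamma/\lambda\le1-\gamma$, we get $Z-\Phi(x_J)\le Z/h$. That is,
$$\Phi(x_J)\ge\lambda^4\,\Phi(N^*).\tag{8}$$

*Rounding.* By Lemma 4 and induction on $j$,
$$N_J[s]\ge x_J[s]-J\delta\nu_s-JK(\delta).$$
By (7), $J\delta\nu_s\le x_J[s]/h$. Also $JK(\delta)\le P/h$. Using (4), we obtain
$$T[s]+N_J[s]\ge\lambda\big(T[s]+x_J[s]\big)$$
when $\nu_s>0$. The same inequality is trivial when $\nu_s=0$. Concavity gives $\widetilde C(\lambda u)\ge\lambda\widetilde C(u)$, so $\Phi(N_J)\ge\lambda\Phi(x_J)$. Therefore
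$$
\begin{aligned}
\mathrm{val}(T\cup N_J)&\ge\lambda^2\,\Phi(x_J)&&\text{(by (5))}\\
&\ge\lambda^6\,\Phi(N^*)&&\text{(by (8))}\\
&\ge\lambda^7\,\mathrm{val}(M^*)&&\text{(by (5) and (3))}\\
&\ge(1-\epsilon)\,\mathrm{val}(M^*).
\end{aligned}
$$

*Running time.* Sort the edges once. The exhaustive searches have constant size, and the number of iterations is constant. Setting $c_p=0$ for $p>m$, we have
$$b(u)=c_{\lceil u\rceil}+u^{-r}\sum_{q<u}(c_q-c_{q+1})\,q^r.$$
So $b$ can be evaluated in constant time after $O(m)$ preprocessing, and one scan of the sorted edges computes $\varphi_j$. Each application of Lemma 2 or Lemma 4 takes $O(\mu\log\mu)$ time. □

We can now prove the main result.

**Theorem 4.** *Fix $\epsilon\in(0,1)$. For every $\beta\ge\frac12$ and every nonnegative pattern, $\Delta_\beta$-QAP can be approximated to within $\frac{1-\epsilon}{2\beta}$*

*(a) in expectation, by a randomized algorithm running in $O(n^2+k^2\log k)$ time;*

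*(b) by a deterministic algorithm running in $O(n^2+k^6\log k)$ time.*

*The hidden constants depend only on $\epsilon$, and neither algorithm needs to know $\beta$.*

*Proof.* First compute $G_{\lfloor k/2\rfloor}$. The first $O(k)$ greedy edges can be found in $O(n^2+k^2\log k)$ time by the implementation in [14]. The heaviest edges at their endpoints can be found in $O(nk)$ time by linear-time selection. This subgraph has $O(k^2)$ edges. By Lemma 3, it contains an optimal matching for every list of priorities that Algorithm 1 can produce.

Let $\mathcal A$ be Algorithm 2 on this subgraph, with accuracy $\epsilon/2$. By Theorem 3, each call takes $O(k^2\log k)$ time. Both claims follow from Theorem 2, where we use $\epsilon/2$ in part (b). □

Theorems 1 and 4 together determine the approximation threshold.

**Corollary 1.** *Let $\beta>\frac12$ be rational. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the supremum of the constant ratios achievable for $\Delta_\beta$-QAP in polynomial time is exactly $\frac1{2\beta}$.*

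Sparse patterns allow a better ratio.

**Corollary 2.** *If the pattern is an unweighted graph of maximum degree $d$, then the algorithms of Theorem 4 have ratio $(1-\epsilon)\big(\frac1{2\beta}+\frac{2\beta-1}{2\beta(2d-1)}\big)$, in expectation for the randomized one.*

*Proof.* We have $f(a_p)=1$ and $c_p\le2d-1$. By the first inequality of Lemma 1, we may replace $\theta$ by $\theta+\frac{1-\theta}{2d-1}$ in (1). □

Finally, call a pattern *regular* if $\sum_{j\ne i}f(i,j)$ is the same for all $i\in[k]$. Cliques, cycles and disjoint unions of equal cliques are regular. For regular patterns, an extension of the matching method of [14] avoids the factor $1-\epsilon$.

**Theorem 5.** *For every $\beta\ge\frac12$, $\Delta_\beta$-QAP with a regular pattern has a deterministic polynomial-time $\frac1{2\beta}$-approximation algorithm.*

*Proof.* Let $d$ be the common weighted degree, so that $F=kd/2$. In the complete loopless digraph on $V$, find a set $A$ of exactly $k$ arcs that has all in-degrees and out-degrees at most $1$ and has maximum total weight $W$. This is a flow problem with an integral polytope. Giving the arc $(\pi^*(i),\pi^*(j))$ the value $f(i,j)/d$, for an optimal $\pi^*$, defines a fractional solution of weight $2\,OPT/d$. Hence $OPT\le F\cdot W/k$.

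The set $A$ consists of vertex-disjoint cycles and paths. Split each path alternately into two matchings, and turn every edge of these matchings into a 2-cycle. Form $A_1$ and $A_2$ by giving each of them all cycles of $A$ and one of the two doubled matchings of every path. For the paths with an odd number of arcs, give the larger matching alternately to $A_1$ and $A_2$.

Each of $A_1,A_2$ is a union of vertex-disjoint cycles with $k-1$, $k$ or $k+1$ arcs. Together they have $2k$ arcs and weight $2W$. So one of them has average arc weight $\tau\ge W/k$. Let $S$ be its vertex set and let $q=|S|$, which is also its number of arcs. Each of its arcs $uv$ satisfies
$$w(u,S)+w(v,S)\ge\big(2+2\theta(q-2)\big)\,w(u,v)\ge2\theta(q-1)\,w(u,v).$$
Summing over the arcs gives $4w(S)\ge2\theta(q-1)q\tau$. Thus the average edge weight in $S$ is at least $\theta\tau$. Similarly, summing $w(z,u)+w(z,v)\ge2\theta\,w(u,v)$ over the arcs gives $w(z,S)\ge\theta\tau q$ for every $z\notin S$.

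If $q=k-1$, add any vertex to $S$. If $q=k+1$, delete a vertex $u$ with the smallest $w(u,S)$. In all cases we obtain $k$ vertices with average edge weight at least $\theta\tau$. A uniformly random bijection from $[k]$ onto them has expected value at least $F\theta\tau\ge\theta\cdot OPT$. Fixing the images one at a time by conditional expectations finds such a bijection in polynomial time. □

## V. CONCLUDING REMARKS

Up to a factor $1-\epsilon$ and the use of randomization, the ratio and the running time proved for cliques in [8] hold for every nonnegative pattern. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no larger constant ratio is possible in polynomial time.

Three questions remain open. First, we do not know whether the ratio $\frac1{2\beta}$ itself can be attained for all irregular patterns. Second, the constants in Algorithm 2 grow very quickly with $1/\epsilon$. A scheme with a moderate dependence would carry over to $\Delta_\beta$-QAP through Theorem 2. Third, our derandomization uses $O(k^4)$ matching patterns, and we do not know whether a deterministic algorithm can match the randomized running time.
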